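\documentclass[a4paper,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Finite dimension from small ball probabilities along a sequence of radii\\[1ex]
Dimension finie et probabilités de petites boules le long d'une suite de rayons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Résumé}\\
Azaïs et Fort ont établi qu'une condition de petites boules, imposée à tous les rayons, entraîne une dimension finie. Nous prouvons qu'une seule suite de rayons, dépendant du centre, suffit à borner la dimension topologique d'une partie de $L^p$, $1\le p<\infty$, et la dimension affine d'un convexe d'un espace normé. Pour les espaces métriques généraux, elle suffit si et seulement si la constante de la condition dépasse $2/3$.

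\medskip
\noindent{\bf Abstract}\\
Azaïs and Fort proved that a small ball condition of functional statistics, imposed at all radii, forces finite dimension. We prove that one sequence of radii, depending on the centre, is enough to bound the topological dimension of a subset of $L^p$, $1\le p<\infty$, and the affine dimension of a convex set in any normed space. For general metric spaces it is enough if and only if the constant in the condition exceeds $2/3$.

\section{The result}

Let $X$ be a random variable with law $\mu$ in a separable metric space $(\X,d)$; for a semi-distance, identify the points at distance zero. Write $B(x,h)$ for the closed ball and set
$$
\varphi_x(h)=\PP(X\in B(x,h)),\qquad R_x(h)=\int_0^1\varphi_x(ht)\,dt\Big/\varphi_x(h),
$$
with $0/0=0$. Rates of convergence in functional statistics (cf.\ \cite{Bu}, \cite{Fe}) often rest on a hypothesis of the following kind:

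\medskip
\noindent{\it (H) The function $x\mapsto\inf_{0<h\le1}R_x(h)$ is locally bounded away from zero.}
\medskip

Azaïs and Fort \cite{AF} showed that under $(H)$ the space has locally finite box dimension. In fact $(H)$ is a doubling condition. Doubling measures live on spaces of finite Assouad dimension \cite{CW}, which bounds the Nagata and topological dimensions \cite{LS}, \cite{LR}, and there are versions in which the doubling constant depends on the point (cf.\ \cite{Ba}, \cite{An}). These results use all small radii, so that neighbouring centres can be compared at a common scale.

Our purpose is to remove that requirement. For $0<\theta\le1$ and $\Lambda\ge1$ we consider:

\medskip
\noindent{\it $(H_{\theta,\Lambda})$ Every $x\in\X$ satisfies}
$$
\theta_x(\Lambda):=\limsup_{h\to0}\ \inf_{h\le u\le\Lambda h}R_x(u)\ \ge\ \theta .
$$
The weakest case, $\Lambda=1$, asks only that $\limsup_{h\to0}R_x(h)\ge\theta$. The good radii may be arbitrarily sparse, and they depend on $x$. Put $G(\theta,\Lambda)=\{x\in\X:\theta_x(\Lambda)\ge\theta\}$, so that the hypothesis reads $G(\theta,\Lambda)=\X$. We write $\dim$ for the topological dimension.

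\begin{thm}\label{main}
For every law of $X$ the following hold.
\begin{itemize}
\item[(a)] If $\X$ is a subset of an $L^p$ space, $1\le p<\infty$, then $\dim G(\theta,1)$ is bounded by a finite number depending only on $p$ and $\theta$.
\item[(b)] If $\X$ is arbitrary and $\theta>1-\Lambda/3$, then $\dim G(\theta,\Lambda)$ is bounded by a finite number depending only on $\theta$ and $\Lambda$. If $\theta\le1-\Lambda/3$, there is a law satisfying $(H_{\theta,\Lambda})$ on a compact subset of $C([0,1])$ of infinite topological dimension.
\item[(c)] There is $\Lambda_0(\theta)<\infty$ such that, for arbitrary $\X$ and $\Lambda\ge\Lambda_0(\theta)$,
$$\dim G(\theta,\Lambda)\le 1/\theta-1 .$$
\end{itemize}
\end{thm}

The bound in (c) is attained: the uniform law on a flat $n$-torus has $\theta_x(\Lambda)=1/(n+1)$. The topological dimension cannot be replaced by the Hausdorff or box dimension (Remark \ref{haus}). For convex sets, and in particular for a whole function space, we recover the full conclusion of \cite{AF}, whatever the norm.

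\begin{thm}\label{conv}
Let $X$ take its values in a separable normed space $E$, and let $\X\subset E$ be convex.
\begin{itemize}
\item[(a)] If $\limsup_{h\to0}R_x(h)\ge\theta$ for every $x\in\X$, then the affine dimension of $\X$ is at most $n(\theta):=96\,\theta^{-1}\log(7/\theta)$.
\item[(b)] If $E$ is complete, $\X$ is closed and $\limsup_{h\to0}R_x(h)>0$ for every $x\in\X$, then the affine dimension of $\X$ is finite.
\item[(c)] If $E$ is complete and infinite-dimensional, then $\lim_{h\to0}R_x(h)=0$ for all $x\in E$ outside a Haar null set.
\end{itemize}
\end{thm}

Recall that a Borel set is Haar null if some Borel probability vanishes on all its translates. Theorem \ref{conv} is proved in Section 2, and the example of Theorem \ref{main}(b) is built in Section 3. We now prove the upper bounds of Theorem \ref{main}.

\bigskip
\noindent{\em Step 1: ratios of small ball probabilities.}
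Since $\varphi_x$ is non-decreasing,
\begin{equation}\label{one}
R_x(h)\le 1-t+\varphi_x(th)/\varphi_x(h),\qquad 0<t<1 .
\end{equation}
Suppose that $R_x\ge\theta'>0$ on $[h,\Lambda h]$. As in \cite{AF}, let $F(u)=\int_0^u\varphi_x$. Then $(\log F)'(u)\le1/(\theta'u)$ almost everywhere on this interval, so that
$\theta'\Lambda h\,\varphi_x(\Lambda h)\le F(\Lambda h)\le\Lambda^{1/\theta'}F(h)\le\Lambda^{1/\theta'}h\,\varphi_x(h)$. Thus
\begin{equation}\label{two}
\varphi_x(\Lambda h)\le\frac1{\theta'}\,\Lambda^{1/\theta'-1}\varphi_x(h).
\end{equation}
For $\lambda>1$ and $C\ge1$ let
$$
\mathcal D(\lambda,C)=\{x:\ 0<\varphi_x(\lambda h)\le C\varphi_x(h)\ \text{ for arbitrarily small }h\}.
$$
If $1-\theta<t<1$, then \eqref{one} and \eqref{two}, with $1-t<\theta'<\theta$, give
$G(\theta,\Lambda)\subset\mathcal D(\Lambda/t,C)$ for some $C=C(\theta,\Lambda,t)$. In case (a) we take $t=1-\theta/2$, and we must bound $\dim\mathcal D(\lambda,C)$ for a given $\lambda\in(1,2]$. In case (b) we can take $t\le\Lambda/3$, and it suffices to bound $\dim\mathcal D(3,C)$.

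\bigskip
\noindent{\em Step 2: combining the scales.}
An $s$-component of a set $A$ is a class of points that can be joined by finite chains in $A$ with steps of length at most $s$. We call $A$ \emph{$(s,\Delta)$-small} if its $s$-components have diameter at most $\Delta$. As usual, $\limsup A_k$ is the set of points lying in infinitely many $A_k$.

We use the addition theorem $\dim(A\cup B)\le\dim A+\dim B+1$, valid for arbitrary subsets of a separable metric space \cite{HW}. The next two lemmas adapt to $\limsup$ sets arguments that are familiar for the Nagata dimension (cf.\ \cite[Section 2]{LS}).

\begin{lem}\label{glue}
Let $s_k,\Delta_k>0$ satisfy $\Delta_{k+1}+2s_{k+1}\le s_k/2$. If each $A_k\subset\X$ is a union of $n$ sets that are $(s_k,\Delta_k)$-small, then $\dim\limsup A_k\le n-1$.
\end{lem}

\begin{proof}
Since $\limsup_k\bigcup_{i\le n}A_k^i=\bigcup_{i\le n}\limsup_kA_k^i$, the addition theorem reduces us to $n=1$. The balls of level $j$ are the open balls of radius $s_j/4$ centred in $A_j$. A cluster of a family of balls is the union of the balls in one component of its intersection graph.

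We claim that, for a finite family of balls of levels at least $k$, every cluster has diameter at most $\Delta_k+2s_k$. Fix an upper bound for the levels and use downward induction on $k$. We may assume that the family is connected. Remove the balls of level $k$. The remaining clusters have diameter at most $s_k/2$, which proves the claim if nothing was removed. Otherwise each of them meets a ball of level $k$. Two balls of level $k$ that meet each other, or meet the same remaining cluster, have centres within $s_k$. Hence all centres of level $k$ lie in one $s_k$-component of $A_k$, and every point of the union is within $3s_k/4$ of such a centre. The claim follows.

Two points of a cluster are joined by finitely many balls, so the same bound holds for the family of all balls of levels at least $k$. Its clusters are disjoint open sets covering $\limsup A_j$. As $\Delta_k+2s_k\to0$, the space $\limsup A_j$ has a base of open and closed sets.
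\end{proof}

\begin{lem}\label{mult}
Let $q,c\in(0,1)$ and let $M\ge1$ be an integer. Suppose that each $A_k$ is partitioned into cells of diameter at most $4q^k$, and that every subset of $A_k$ of diameter at most $cq^k$ meets at most $M$ cells. Then $\dim\limsup A_k$ is bounded in terms of $q,c,M$.
\end{lem}

\begin{proof}
Fix $k$ and put $s=cq^k/(2M)$. For $x\in A_k$ and $0\le j\le M$, let $I_j(x)$ be the set of cells meeting $B(x,js)$. These sets increase with $j$ and have between $1$ and $M$ elements. So $A_k$ is covered by the $M$ sets
$$E_j=\{x\in A_k:I_j(x)=I_{j+1}(x)\},\qquad 0\le j<M.$$
If $x,x'\in E_j$ and $d(x,x')\le s$, then $I_j(x)\subset I_{j+1}(x')=I_j(x')$, and conversely. Thus $I_j$ is constant on each $s$-component of $E_j$. Such a component lies within $Ms$ of a single cell, so $E_j$ is $(s,5q^k)$-small.

Choose an integer $\kappa$ with $6q^\kappa\le c/(4M)$. Lemma \ref{glue} applies along each residue class of $k$ modulo $\kappa$, and the addition theorem gives the bound $\kappa M-1$.
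\end{proof}

Cells will be counted by a standard second moment argument.

\begin{lem}\label{count}
Let $W_1,\dots,W_n$ be Borel subsets of a set of measure at most $v$. If $\mu(W_i)\ge\alpha>0$ for all $i$, and $\mu(W_i\cap W_j)\le\alpha^2/(2v)$ for $i\ne j$, then $n\le2v/\alpha$.
\end{lem}

\begin{proof}
Let $\sigma=\sum\mu(W_i)\ge n\alpha$. The Cauchy--Schwarz inequality for $\sum\mathbf 1_{W_i}$ gives $\sigma^2\le v\sigma+n^2\alpha^2/2\le v\sigma+\sigma^2/2$. Hence $\sigma\le2v$.
\end{proof}

\bigskip
\noindent{\em Step 3: the bound in (b).}
Let $r=2^{-k}$, and let $A_k$ be the set of $x$ for which some $h_x\in(r/2,r]$ satisfies $0<\varphi_x(3h_x)\le C\varphi_x(h_x)$. Then $\mathcal D(3,C)=\limsup A_k$. Fix $k$. For $x\in A_k$ put $S_x=B(x,h_x)$, and let $m_x$ be the power of $2$ with $m_x\le\mu(S_x)<2m_x$.

For each $m$, choose a maximal set $I_m\subset\{x\in A_k:m_x=m\}$ such that $\mu(S_y\cap S_{y'})<m/(4C)$ for distinct $y,y'\in I_m$. By maximality, each $x$ with $m_x=m$ can be given a label $y\in I_m$ such that
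$$\mu(S_x\cap S_y)\ge m/(4C).$$
The cells are the sets of points with a given label. A point is within $2r$ of its label, so the cells have diameter at most $4r$.

If finitely many balls $S_y$, $y\in I_m$, have a common point, they all lie in $B(y_0,3h_{y_0})$, where $h_{y_0}$ is the largest of their radii. This ball has measure at most $2Cm$. Lemma \ref{count}, with $\alpha=m$, gives
\begin{equation}\label{overlap}
\sum_{y\in I_m}\mathbf 1_{S_y}\le4C .
\end{equation}

Let $Z\subset A_k$ have diameter at most $r/2$. Then $S_x\subset B(z,3h_z)$ for all $x,z\in Z$. In particular $\mu(S_x)\le C\mu(S_z)$, so $m_x$ takes at most $2+\log_2C$ values on $Z$. Fix one of them, $m=m_z$. If $y\in I_m$ labels a point of $Z$, then $\mu(S_y\cap B(z,3h_z))\ge m/(4C)$. Integrating \eqref{overlap} over $B(z,3h_z)$ shows that there are at most $32C^3$ such labels. So $Z$ meets at most $32C^3(2+\log_2C)$ cells, and Lemma \ref{mult} applies.\qed

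\bigskip
\noindent{\em Step 4: proof of (a).}
For $\lambda<3$ the argument for \eqref{overlap} fails. We replace the balls $S_x$ by subsets that no ball can split. They are a metric version of the good sets of Malliaris and Shelah \cite{MS}.

A \emph{$\delta$-tree of height $\ell$} in a normed space consists of nodes $x_\sigma$, indexed by the binary words of length less than $\ell$, and leaves $y_\omega$, indexed by the words of length $\ell$. The leaves lie in a ball of radius $1$, and
$$
\|x_\sigma-y_\omega\|\le1\ \text{ if $\omega$ begins with $\sigma0$},\qquad
\|x_\sigma-y_\omega\|>1+\delta\ \text{ if $\omega$ begins with $\sigma1$}.
$$
We use two known facts, for $1\le p<\infty$. An ultraproduct of $L^p$ spaces is isometric to an $L^p$ space \cite{DK}. And $L^p$ spaces are stable \cite{KM}: for bounded sequences, with limits taken along a free ultrafilter,
\begin{equation}\label{stable}
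\lim_i\lim_j\|x_i-y_j\|=\lim_j\lim_i\|x_i-y_j\| .
\end{equation}

\begin{lem}\label{tree}
For $1\le p<\infty$ and $\delta>0$ there is $\ell=\ell(p,\delta)$ such that no $L^p$ space contains a $\delta$-tree of height $\ell$.
\end{lem}

\begin{proof}
We follow the passage from trees to orders due to Shelah and Hodges (cf.\ \cite{Ho}). A subtree of height $0$ is a leaf. A subtree of height $a+1$ is a node together with a subtree of height $a$ inside each of its two branches. Subtrees are again $\delta$-trees.

If the nodes of a tree of height $a+b$ are coloured red or blue, there is a red subtree of height $a$ or a blue subtree of height $b$. This is clear if $ab=0$. Otherwise, if the root is red, say, apply the case $(a-1,b)$ to both branches.

Suppose that there are $\delta$-trees of every height, and take one, $\mathcal T_1$, of height $2^{n+1}-2$. For $i=1,\dots,n$, choose a leaf $y_i$ of $\mathcal T_i$. Colour a node $x$ of $\mathcal T_i$ red if $\|x-y_i\|\le1+\delta/2$, and blue otherwise. Take a monochromatic subtree of half the height, and call its root $x_i$. Let $\mathcal T_{i+1}$ be its branch $1$ if it is red, and its branch $0$ if it is blue. For $i<j$ we obtain
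\begin{align*}
\|x_i-y_j\|&>1+\delta, & \|x_j-y_i\|&\le1+\delta/2 &&\text{if step $i$ is red},\\
\|x_i-y_j\|&\le1, & \|x_j-y_i\|&>1+\delta/2 &&\text{if step $i$ is blue}.
\end{align*}
Keep the steps of the more frequent colour, and reverse their order if it is blue. After a translation all the points have norm at most $2$.

So, for some $a\in\{1,1+\delta/2\}$, there are arbitrarily long, uniformly bounded sequences with $\|x_i-y_j\|\ge a+\delta/2$ for $i<j$ and $\|x_i-y_j\|\le a$ for $i>j$. In an ultraproduct they give infinite sequences with the same properties, contrary to \eqref{stable}.
\end{proof}

Let $1<\lambda\le2$, $1+2\delta=\sqrt\lambda$, $q=1/\sqrt\lambda$ and $\ell=\ell(p,\delta)$. With $r=q^k$, put
$$A_k=\{x\in\X:\ 0<\varphi_x((1+2\delta)r)\le C\varphi_x(r)\}.$$
If $qr<h\le r$, then $(1+2\delta)r\le\lambda h$. Hence $\mathcal D(\lambda,C)\subset\limsup A_k$. Fix $k$, and for $x\in A_k$ let $m_x$ be the power of $2$ with $m_x\le\varphi_x(r)<2m_x$.

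Set $\eta_0=1$ and $\eta_{j+1}=\eta_j^2/(16C)$. Call a Borel set $W$ \emph{$(m,j)$-good} if $\mu(W)\ge\eta_jm$ and, for every $z\in\X$, at least one of the sets
\begin{equation}\label{split}
W\cap B(z,r),\qquad W\setminus B(z,(1+\delta)r)
\end{equation}
has measure less than $\eta_{j+1}m$.

For each $x\in A_k$, the ball $B(x,r)$ contains an $(m_x,j_x)$-good set $W_x$ with $j_x<\ell$. Indeed, suppose not, and start from $W_\emptyset=B(x,r)$. Let $\sigma$ be a word of length $j<\ell$ with $\mu(W_\sigma)\ge\eta_jm_x$. As $W_\sigma$ is not good, some $z=x_\sigma$ gives in \eqref{split} two subsets $W_{\sigma0}$, $W_{\sigma1}$ of measure at least $\eta_{j+1}m_x$. Choose $y_\omega\in W_\omega$ for each word of length $\ell$. After division by $r$ we have a $\delta$-tree of height $\ell$, which is impossible.

Call $(m_x,j_x)$ the type of $x$. Among the points of type $(m,j)$, choose a maximal set such that $\mu(W_y\cap W_{y'})<\eta_{j+1}m$ for distinct members $y,y'$. Each $x$ of this type can be given a label $y$ in this set with $\mu(W_x\cap W_y)\ge\eta_{j+1}m$. Again $d(x,y)\le2r$, so the cells have diameter at most $4r$. Moreover $\mu(W_y\cap B(x,r))\ge\eta_{j+1}m$. Since $W_y$ is good, this improves to
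\begin{equation}\label{boost}
\mu\big(W_y\cap B(x,(1+\delta)r)\big)\ge(\eta_j-\eta_{j+1})m\ge\eta_jm/2 .
\end{equation}

Let $Z\subset A_k$ have diameter at most $\delta r$. Then $\varphi_x(r)\le C\varphi_z(r)$ for $x,z\in Z$, so at most $\ell(2+\log_2C)$ types occur in $Z$. Let $z\in Z$ have type $(m,j)$, and put $T=B(z,(1+2\delta)r)$, so that $\mu(T)\le2Cm$. By \eqref{boost}, $\mu(W_y\cap T)\ge\eta_jm/2$ whenever $y$ labels a point of $Z$ of this type. Apply Lemma \ref{count} to the sets $W_y\cap T$, with $v=2Cm$ and $\alpha=\eta_jm/2$; note that $\alpha^2/(2v)=\eta_{j+1}m$. There are at most $8C/\eta_j$ such labels. So $Z$ meets at most $8C\ell(2+\log_2C)/\eta_\ell$ cells, and Lemma \ref{mult} applies.\qed

\bigskip
\noindent{\em Step 5: proof of (c).}
The next lemma is a one-scale form of Papasoglu's minimal separator argument \cite{Pa}; for the iterated count compare \cite{Nab}.

\begin{lem}\label{sep}
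Let $J,n\ge1$ be integers and $s>0$. If every ball of radius $Js$ in a metric space $Z$ has fewer than $\binom{J+n}{n}$ points, then $Z$ is a union of $n$ sets that are $(s,2Js)$-small.
\end{lem}

\begin{proof}
Smallness is a condition on finite chains. By compactness of $\{1,\dots,n\}^Z$ we may therefore assume that $Z$ is finite. Put $Z_0=Z$, and let $Z_{i+1}\subset Z_i$ have least cardinality such that $Z_i\setminus Z_{i+1}$ is $(s,2Js)$-small. We must show that $Z_n$ is empty. Suppose that $x\in Z_n$, and write $B_j=B(x,js)$ and $v_i(j)=|Z_i\cap B_j|$.

For $0\le j<J$ let
$$Z'=(Z_{i+1}\setminus B_{j+1})\cup\big(Z_i\cap(B_{j+1}\setminus B_j)\big).$$
An $s$-component of $Z_i\setminus Z'$ lies in $B_j$ or in an $s$-component of $Z_i\setminus Z_{i+1}$. So $|Z'|\ge|Z_{i+1}|$ by minimality, that is,
$$v_i(j+1)\ge v_i(j)+v_{i+1}(j+1).$$
Since $v_n(j)\ge1$ and $v_i(0)=1$ for $i\le n$, Pascal's rule gives $v_i(j)\ge\binom{j+n-i}{n-i}$. For $i=0$ and $j=J$ this contradicts the assumption.
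\end{proof}

Let $n=\lfloor1/\theta\rfloor$. Choose $0<\theta'<\theta$ and $\beta$ with $1/\theta'-1<\beta<n$. Then choose $J$ so large that $Q=32J$ satisfies $Q^\beta<\binom{J+n}{n}$. With $r=Q^{-k}$, put
$$A_k=\{x:\ 0<\varphi_x(Qr)\le Q^\beta\varphi_x(r)\}.$$
Let $Z$ be a maximal subset of $A_k$ with mutual distances greater than $2r$. Suppose that a finite set $P\subset Z$ lies in a ball of radius $5Jr$, and let $y\in P$ minimize $\varphi_y(r)$. Then
$$|P|\,\varphi_y(r)\le\varphi_y((10J+1)r)\le Q^\beta\varphi_y(r).$$
By Lemma \ref{sep}, $Z$ is a union of $n$ sets that are $(5r,10Jr)$-small. Attach each point of $A_k$ to a point of $Z$ within $2r$. This writes $A_k$ as a union of $n$ sets that are $(r,(10J+4)r)$-small. As $10J+6\le Q/2$, Lemma \ref{glue} gives $\dim\limsup A_k\le n-1\le1/\theta-1$.

Let $x$ lie in the support of $\mu$ but not in $\limsup A_k$. The interval $[h,\Lambda h]$ contains at least $\log_Q\Lambda-2$ consecutive intervals $[Q^{-k},Q^{-k+1}]$. Hence
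\begin{equation}\label{lower}
\varphi_x(\Lambda h)\ge Q^{-2\beta}\Lambda^\beta\varphi_x(h)\quad\text{for all small }h .
\end{equation}
Since $\beta>1/\theta'-1$, this is incompatible with \eqref{two} once $\Lambda\ge\Lambda_0(\theta)$. For such $\Lambda$ we conclude that $G(\theta,\Lambda)\subset\limsup A_k$.\qed

\begin{rem}\label{haus}
Let $\X=\prod_{k\ge1}\{1,\dots,n_k\}$ with $n_k=((k+1)!)^k$, with the uniform law, and with $d(x,y)=1/k!$ when $x,y$ first differ at the index $k$. This compact space is ultrametric, so it embeds isometrically in $L^2$. On $[1/(k+1)!,1/k!)$ the function $\varphi_x$ is constant and $\varphi_x(h)\le h^k$. Thus $(H_{1,\Lambda})$ holds for every $\Lambda$, while the Hausdorff dimension is infinite by the mass distribution principle.
\end{rem}

\begin{rem}
By \eqref{lower}, Step 5 also shows that, for every $\alpha\ge0$, the points of the support at which
$$\liminf_{\Lambda\to\infty}\ \liminf_{h\to0}\ \frac{\log(\varphi_x(\Lambda h)/\varphi_x(h))}{\log\Lambda}\le\alpha$$
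form a set of topological dimension at most $\alpha$: take $\alpha<\beta<n=\lfloor\alpha\rfloor+1$. The left side is the lower tangential dimension of Guido and Isola \cite{GI}.
\end{rem}

\section{Random series in a convex set}

To prove Theorem \ref{conv} we look for a centre of the form
\begin{equation}\label{series}
z+\sum_{k\ge0}\rho_kU_k ,
\end{equation}
where
\begin{itemize}
\item $z\in E$, and $(\theta_k)$ is a non-increasing sequence in $(0,1]$;
\item $\rho_0>0$ and $\rho_{k+1}=\theta_k\rho_k/50$;
\item the $U_k$ are independent, and $U_k$ is uniform in the unit ball of a finite-dimensional subspace $V_k$ of $E$.
\end{itemize}
We first study one term. The method, a random partition followed by the Brunn--Minkowski inequality, comes from the theory of padded decompositions (cf.\ \cite{CKR}, \cite{Na}).

\begin{lem}\label{vol}
Let $U$ be uniform in the unit ball $B_V$ of an $n$-dimensional subspace $V$. For $z\in E$, $0<a<b$ and $\rho\ge2a$,
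$$\EE\,\frac{\varphi_{z+\rho U}(a)}{\varphi_{z+\rho U}(b)}\le\exp\Big(-\frac n2\,\frac{b-a}{b+a}\Big).$$
\end{lem}

\begin{proof}
Let $X_1,X_2,\dots$ be independent copies of $X$, and put
$$P_i=\{u\in\rho B_V:\ \|z+u-X_i\|\le a,\ \ \|z+u-X_j\|>b\text{ for all }j<i\}.$$
A given $u\in\rho B_V$ lies in $\bigcup P_i$ with probability $\varphi_{z+u}(a)/\varphi_{z+u}(b)$.

Let $\tau=(b-a)/2$, and let $|\cdot|$ denote volume in $V$. The sets $P_i+\tau B_V$ are disjoint and lie in $(\rho+\tau)B_V$. Since $P_i-P_i\subset2aB_V$, the Brunn--Minkowski inequality gives first $|P_i|\le|aB_V|$, and then $|P_i+\tau B_V|\ge(1+\tau/a)^n|P_i|$. Therefore
$$\frac{|\bigcup P_i|}{|\rho B_V|}\le\Big(\frac{1+\tau/\rho}{1+\tau/a}\Big)^n\le\Big(1-\frac{b-a}{2(b+a)}\Big)^n .$$
Take expectations and use Fubini's theorem.
\end{proof}

\begin{lem}\label{block}
Let $0<\theta\le1$, $\gamma=\theta/50$ and $\rho>0$. There is a Borel set $A=A(\theta,\rho)\subset E$ such that:
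\begin{itemize}
\item[(i)] $\PP(z+\rho U\in A)\le66\,\theta^{-3}e^{-n\theta/32}$ for all $z$, $n$ and $U$ as in Lemma \ref{vol};
\item[(ii)] if $R_x(h)>\theta$ for some $h\in(\gamma\rho/2,\rho/2]$, then $B(x,2\gamma^2\rho)\subset A$.
\end{itemize}
\end{lem}

\begin{proof}
Put $q=1-\theta/8$ and $h_i=q^i\rho/2$. Let $A$ be the union of the sets
$$\{y\in E:\ \varphi_y(h_{i+2})>(\theta/2)\,\varphi_y(h_{i+1})\}$$
over the $i\ge1$ with $q^{i-1}>\gamma$. There are at most $1+8\theta^{-1}\log(50/\theta)\le33\theta^{-2}$ such indices. By Lemma \ref{vol} and Markov's inequality, each set contains $z+\rho U$ with probability at most $2\theta^{-1}e^{-n\theta/32}$. This proves (i).

For (ii), choose $i\ge1$ with $h_i<h\le h_{i-1}$; then $q^{i-1}>\gamma$. Since $q^4\ge1-\theta/2$, inequality \eqref{one} with $t=1-\theta/2$ gives $\varphi_x(h_{i+3})>(\theta/2)\varphi_x(h_i)$. Since $q^3\ge2/3$,
$$h_i-h_{i+1}\ge h_{i+2}-h_{i+3}=(\theta/8)\,q^3h_{i-1}\ge\theta\gamma\rho/24\ge2\gamma^2\rho .$$
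So every $y\in B(x,2\gamma^2\rho)$ satisfies
\[\varphi_y(h_{i+2})\ge\varphi_x(h_{i+3})>(\theta/2)\varphi_x(h_i)\ge(\theta/2)\varphi_y(h_{i+1}).\qedhere\]
\end{proof}

From now on $A_k=A(\theta_k,\rho_k)$. In bounded dimension the bounds (i) are not summable, so we choose the terms of \eqref{series} one at a time, by the method of conditional probabilities.

\begin{prop}\label{select}
Suppose that $\dim V_k\ge n(\theta_k)$ for all $k$. Then there are $u_k\in B_{V_k}$ such that $x=z+\sum\rho_ku_k$, if the series converges, satisfies $\limsup_{h\to0}R_x(h)\le\lim\theta_k$.
\end{prop}

\begin{proof}
Put $g_k(w)=\PP(w+\rho_{k+1}U_{k+1}\in A_k)$. Conditioning on $U_{k+1}$ and using (i), we get $\EE\,g_k(w+\rho_kU_k)\le66/343<1/4$ for every $w\in E$. Hence
$$\PP\big(g_k(w+\rho_kU_k)>1/2\big)<1/2 .$$
Write $x_k=z+\sum_{j\le k}\rho_ju_j$, and choose $u_0$ with $g_0(x_0)\le1/2$. If $g_{k}(x_{k})\le1/2$, then the events
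$$\{x_{k}+\rho_{k+1}U_{k+1}\in A_{k}\}\quad\text{and}\quad\{g_{k+1}(x_{k}+\rho_{k+1}U_{k+1})>1/2\}$$
have total probability less than $1$. We choose $u_{k+1}$ so that neither occurs. Thus $x_{k+1}\notin A_k$ for every $k$. Since $\|x-x_{k+1}\|\le2\rho_{k+2}\le2(\theta_k/50)^2\rho_k$, property (ii) shows that $R_x\le\theta_k$ on $(\rho_{k+1}/2,\rho_k/2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
(a) If the bound fails, $\X$ contains a set $z+2\rho_0B_V$ with $n(\theta)<\dim V<\infty$. Choose $\theta'<\theta$ with $n(\theta')\le\dim V$, and apply Proposition \ref{select} with $V_k=V$ and $\theta_k=\theta'$. The series converges in $V$, and we obtain $x\in\X$ with $\limsup R_x(h)<\theta$, a contradiction.

(b) Suppose that $\X$ is infinite-dimensional. For each $j\ge1$ it contains a set $z_j+c_jB_{W_j}$, where $c_j>0$ and $W_j$ is a subspace with $n(1/j)\le\dim W_j<\infty$. Shrinking these sets towards a fixed point of $\X$, we may assume that their union is bounded. Put $z=\sum2^{-j}z_j$ and $\rho_0=c_1/4$. Choose integers $0=k_1<k_2<\cdots$ with $2\rho_0\,50^{-k_j}\le2^{-j}c_j$. For $k_j\le k<k_{j+1}$ take $\theta_k=1/j$ and $V_k=W_j$.

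The sum of the $\rho_k$ over this range is at most $2^{-j}c_j$. So the point given by Proposition \ref{select} has the form $x=\sum2^{-j}w_j$ with $w_j\in z_j+c_jB_{W_j}$. As $\X$ is closed and convex, $x\in\X$. But $R_x(h)\to0$, a contradiction.

(c) Take $\rho_0=1$ and $\theta_k=1/(k+1)$. Choose $V_k$ of dimension so large that the bound in (i) is at most $2^{-k}$, and let $Y=\sum\rho_kU_k$. Conditioning on all the $U_j$ with $j\ne k$, we get $\PP(z+Y\in A_k)\le2^{-k}$ for every $z$. By the Borel--Cantelli lemma, the law of $Y$ vanishes on every translate of $\limsup A_k$. By (ii), $R_x(h)\to0$ for every $x$ outside this set.
\end{proof}

\begin{rem}
The uniform law on an open Euclidean $n$-ball has $\theta_x(1)=1/(n+1)$. So the bound in (a) has the right order as $\theta\to0$, up to the logarithm. We do not know whether the logarithm is needed.
\end{rem}

\begin{rem}
Since $R_x(h)\ge(1-t)\varphi_x(th)/\varphi_x(h)$, the centres in (c) satisfy $\varphi_x(th)/\varphi_x(h)\to0$ for every $t<1$. The failure of $(H)$ was shown in \cite[Section 2]{AF} at the origin, for series in $L^2$ with independent coefficients. Here the law of $X$ is arbitrary, and the law of $Y$ does not depend on it.
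\end{rem}

\section{A compact set of continuous functions}

It remains to show that the threshold in Theorem \ref{main}(b) is exact. Let $K=[0,1]^{\mathbb N}$ be the Hilbert cube, with a compatible metric $d_0$. Put $h_k=4^{-k}$ and $\eta_0=1$, and define successively, for $k\ge1$:
\begin{itemize}
\item $\varepsilon_k=h_k\eta_{k-1}$, and a set of $N_k$ points that is $\varepsilon_k/4$-dense in $(K,d_0)$;
\item $\eta_k=\varepsilon_k/(4kN_k)$;
\item the family $\mathcal V_k$, counted with multiplicity, of the closed $d_0$-balls centred at these points, with radii $\varepsilon_k/4+j\eta_k$, $1\le j\le kN_k$.
\end{itemize}
Each $x\in K$ belongs to a number $n_k(x)\ge kN_k$ of members of $\mathcal V_k$. At most $N_k$ other members $V$ satisfy $d_0(x,V)<\eta_k$, since there is at most one for each centre.

The formula
$$d(x,y)=\sup_{k\ge1}\ 2h_k\min\{1,d_0(x,y)/\eta_k\}$$
defines a metric on $K$ with the same topology, and $d(x,y)<2h_k$ implies $d_0(x,y)<\eta_k$. A set $V\in\mathcal V_k$ has $d_0$-diameter at most $\varepsilon_k$, and $\varepsilon_k\le h_k\eta_j$ for $j<k$. So its $d$-diameter is at most $2h_k$.

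Embed $(K,d)$ isometrically in $C(K)$ by $x\mapsto d(x,\cdot)$. For $V\in\mathcal V_k$ consider the Kat\v etov function $f_V=h_k+d(\cdot,V)$. It satisfies $|f_V(x)-f_V(y)|\le d(x,y)\le f_V(x)+f_V(y)$, and therefore
\begin{equation}\label{kat}
\|f_V-d(x,\cdot)\|_\infty=h_k+d(x,V).
\end{equation}
Let $\X$ consist of $K$ and all the $f_V$. The points of level $k$ are finitely many and lie at distance $h_k$ from $K$, so $\X$ is compact. By the Banach--Mazur theorem it is isometric to a subset of $C([0,1])$. Give $X$ the law
$$\mu=\sum_{k\ge1}w_k\sum_{V\in\mathcal V_k}\delta_{f_V},$$
where the $w_k>0$ satisfy $\sum_{j>k}w_j|\mathcal V_j|\le w_k$ and the total mass is $1$.

\begin{prop}
The space $\X$ has infinite topological dimension, and $\theta_x(\Lambda)\ge1-\Lambda/3$ for every $x\in\X$ and every $\Lambda\in[1,3)$.
\end{prop}

\begin{proof}
The first statement holds because $\X$ contains $K$. If $x$ is an atom of $\mu$, then $R_x(h)\to1$. So let $x\in K$ and $h_k\le u<3h_k$.

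By \eqref{kat}, $\varphi_x(h_k)\ge n_k(x)w_k$, and $B(x,u)$ contains no atom of level less than $k$. If it contains $f_V$ with $V\in\mathcal V_k$, then $d(x,V)<2h_k$, so $d_0(x,V)<\eta_k$. The higher levels have total mass at most $w_k$. Hence
$$\varphi_x(u)\le(n_k(x)+N_k+1)\,w_k\le(1+2/k)\,\varphi_x(h_k),$$
and so $R_x(u)\ge(1-h_k/u)/(1+2/k)$. For $\Lambda<\lambda<3$, use this on the intervals $[\lambda h_k/\Lambda,\lambda h_k]$. We get $\theta_x(\Lambda)\ge1-\Lambda/\lambda$, and we let $\lambda$ tend to $3$.
\end{proof}

\begin{rem}
In this example $\liminf_{h\to0}\varphi_x(\lambda h)/\varphi_x(h)=1$ for every $x$ and every $\lambda\in(1,3)$. By Step 3, a uniform bound on this lower limit for $\lambda=3$ forces finite topological dimension in any separable metric space. By Step 4, any $\lambda>1$ suffices in $L^p$, $1\le p<\infty$.
\end{rem}

\end{document}
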